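# Zero-Error Interactive Exchange through Relays: The Two-User Rate Region and What the Relay Must Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users observing correlated i.i.d. finite sources communicate through relays for any finite number of rounds. They must be correct on every input of positive probability, and rates are expected lengths. For two users who exchange their sources, we determine the rate region for every joint distribution and every strongly connected network of noiseless broadcast links. The region is given by the Slepian–Wolf cut conditions and one further family of cut conditions. The latter depend on the sources through a single number, the joint entropy minus a Sperner capacity $\sigma$. This number is multi-letter in general. For full support it is the joint entropy, and the resulting single-letter region holds for any number of users. We also determine, for every function $f$ and every distribution, how much of $f(X,Y)$ can be hidden from a bidirectional relay: the optimal equivocation rate is $\min\{H(f(X,Y)),I(X;Y),\sigma\}$. A corresponding formula holds for any number of users around one relay.

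## I. Introduction

When users compute through a relay, one wants to know how many bits each link must carry and how much the relay finds out. Both answers change when a small probability of error is replaced by zero error. The users must then rule out every wrong answer, however unlikely it is.

The basic example is the bidirectional relay. Users A and B observe $X$ and $Y$ and have separate links to a relay C, which broadcasts to both. Ravi and Dey [1] studied zero-error computation of $f(X,Y)$ in this network when every node transmits once. They showed that if $p_{XY}$ has full support, the relay can always compute $f$ as well. They left multi-round protocols as an open direction. In [2] they found the one-round region for exchanging sources of full support, in which A and B need rates $H(X)$ and $H(Y)$. With vanishing error, the conditional entropies suffice [3].

Interactive zero-error exchange without a relay goes back to El Gamal and Orlitsky [4]. Its cost per symbol lies between $H(X|Y)+H(Y|X)$ and $H(X,Y)$. The lower value is attained by distributions that are uniform on their support, and the upper value by those of full support. Orlitsky [5] and Bakshi and Effros [6] studied the version in which only one source is reproduced. Sperner capacity, which will settle the intermediate cases, was introduced by Gargano, Körner and Vaccaro [7]. It also describes the low-noise limit of channel coding without undetected errors [8].

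With vanishing error, cut conditions characterize multicast of correlated sources over networks [9]. Csiszár and Narayan [10] related data exchange to secret keys. Tyagi, Narayan and Gupta [11] then characterized, up to the boundary case, the functions that can be computed while hidden from a listener. Error-free secrecy by public discussion was considered by Orlitsky and Wigderson [12].

We prove two zero-error counterparts of these results. Theorem 1 gives the multi-round exchange region of every strongly connected network, for two users with an arbitrary distribution and for any number of users with full support. Theorem 2 gives the optimal equivocation of a single relay, for arbitrary functions and distributions. We require correctness only on the support, as in the restricted input model of [2]. For full support this coincides with the model of [1].

A natural protocol first delivers the data and then verifies it, as in [6] and [13]. Run separately, the two phases add their rates. We superpose the verification of each block on the delivery of the next, so that the same bits serve both purposes. Estimates are formed forward in time, while their correctness is certified backward, in the spirit of backward decoding [14].

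On a general network the verification uses a quadratic identity. This idea originates with Behrend [15]. It was used for equality testing in graphs by Alon, Efremenko and Sudakov [16], and by Vrana and Christandl [17] to attain the edge connectivity of a hypergraph in entanglement distillation. Lemma 5 is a version of it that accommodates relays with no data of their own.

Section II describes the model and Section III states the results. Section IV contains the proofs and examples, and Section V lists what remains open.

## II. Problem formulation and some definitions

### A. Problem formulation

A network has a finite node set $V$ and a finite link set $E$. Each link has one transmitter and a nonempty set of receivers, all of which hear it without error. We assume throughout that the network is *strongly connected*: every node can reach every other along links. A link *leaves* $P\subseteq V$ if its transmitter is in $P$ and some receiver is not.

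Nodes $1,\dots,k$, with $k\ge2$, are *users*. The other nodes are *relays*. Let $X=(X_1,\dots,X_k)$ have distribution $p$ on a product of finite alphabets, with support $S$. User $t$ observes $X_t^n$, where $X^n$ consists of $n$ independent copies of $X$. We write $X_P$ for the sources of the users in $P$. Logarithms are binary, and $h_b$ is the binary entropy.

A *scheme* is deterministic and has a fixed finite number of rounds. In each round, each link carries a word from a prefix-free set fixed for that link and round. The word is a function of the transmitter's *view*, which consists of its source, if any, and the messages it received earlier. The rate $R_e$ is the expected number of bits on link $e$, divided by $n$. Hence the messages on $e$ have entropy at most $nR_e$. Put
$$R(P)=\sum_{e\text{ leaves }P}R_e .$$

Let $Z=f(X)$. A scheme *computes $f$ with zero error* if, on every input in $S^n$, every user recovers $Z^n$ from its final view. *Exchange* is the case $f(X)=X$. The exchange region $\mathcal R$ is the closure of the set of vectors that dominate the rates of some zero-error exchange scheme.

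The *star network* has one relay, one uplink from each user to the relay, and one broadcast link from the relay to all users. For $k=2$ it is the bidirectional relay, and we then write $(X,Y)$ for the two sources. Let $F$ be the list of all uplink messages. The *relay equivocation* is
$$\Delta(f)=\sup\frac1nH(Z^n|F),$$
where the supremum is over all $n$ and all schemes that compute $f$ with zero error.

### B. Graph theoretic definitions

We regard $S^n$ as a $k$-partite hypergraph. For $u\in S^n$, let $u_t$ be the sequence seen by user $t$. The *hybrid* of $u^1,\dots,u^k$ is $(u^1_1,\dots,u^k_k)$.

**Definition 1.** A set $\mathcal M\subseteq S^n$ is an *induced matching* if, whenever $u^1,\dots,u^k\in\mathcal M$ have their hybrid in $S^n$, we have $u^1=\dots=u^k$.

Subsets, Cartesian products and coordinate permutations of induced matchings are induced matchings.

Let $T^n_\gamma$ be the set of words in $S^n$ in which every $a\in S$ has frequency within $\gamma$ of $p(a)$. Let $\alpha(n,\gamma)$ be the largest size of an induced matching contained in $T^n_\gamma$.

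**Definition 2.**
$$\sigma=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\log\alpha(n,\gamma),\qquad \kappa=H(X_1,\dots,X_k)-\sigma .$$

For two users, form the digraph on $S$ with an arc $(x,y)\to(x',y')$ whenever $(x,y')\notin S$. Then $\sigma$ is its Sperner capacity within the type $p$ [7]. For any $k$, if $S$ is a Cartesian product, then every hybrid lies in $S^n$ and $\sigma=0$.

## III. Summary of Results

### A. Characterization of $\mathcal R$

Let $\mathcal R^*$ be the set of nonnegative rate vectors such that
$$R(P)\ge H(X_P|X_{V\setminus P})\tag{1}$$
for every $P\subseteq V$ that omits a user, and
$$R(P)+R(Q)\ge\kappa\tag{2}$$
for all disjoint $P,Q\subseteq V$ that each contain a user and together contain all users. Relays may lie outside $P\cup Q$.

**Theorem 1.** *For every strongly connected network, the following hold.*

*(i) $\mathcal R^*\subseteq\mathcal R$ for all $k$ and $p$.*

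*(ii) If $k=2$, then $\mathcal R=\mathcal R^*$ for every $p$.*

*(iii) If $p$ has full support, then $\mathcal R=\mathcal R^*$ for every $k$, with $\kappa=H(X_1,\dots,X_k)$.*

Listing the cuts of the three-node network gives the following.

**Corollary 1.** *For every $p_{XY}$, the multi-round zero-error exchange region of the bidirectional relay is given by*
$$R_A\ge H(X|Y),\quad R_B\ge H(Y|X),\quad R_C\ge\max\{H(X|Y),H(Y|X)\},$$
$$\min\{R_A+R_B,\ R_A+R_C,\ R_B+R_C\}\ge H(X,Y)-\sigma .$$

The same region applies to every $f$ that is one-to-one on each row and each column of $S$, since computing such an $f$ is equivalent to exchange. The first line is the vanishing-error region [3]. Thus zero error costs nothing in this network exactly when $\sigma\ge I(X;Y)$.

For two directly linked users, Theorem 1 gives the per-symbol answer to the problem of [4]. The least total rate is $H(X,Y)-\min\{I(X;Y),\sigma\}$.

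### B. What the relay must learn

For a set $\mathcal A$ of users, let $\mathcal A^c$ be the set of remaining users and write $\rho(\mathcal A)=\sum_{t\in\mathcal A}\rho_t$. As in [10], let $R_{CO}$ be the minimum of $\sum_t\rho_t$ subject to $\rho(\mathcal A)\ge H(X_{\mathcal A}|X_{\mathcal A^c})$ for all proper subsets $\mathcal A$.

**Theorem 2.** *In the star network, for every $k$, $p$ and $f$,*
$$\Delta(f)=\min\{H(Z),\ H(X_1,\dots,X_k)-R_{CO},\ \sigma\}.$$
*For two users this is $\min\{H(Z),I(X;Y),\sigma\}$. Moreover, the infimum of the total uplink rate for zero-error exchange is $\max\{R_{CO},\kappa\}$.*

In our model, the sufficient condition of [1] is therefore essentially necessary.

**Corollary 2.** *The bidirectional relay can compute $f$ in every multi-round zero-error scheme if and only if $S$ is a Cartesian product or $f$ is constant on $S$.*

## IV. Proofs of the results

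We begin with five lemmas. The first three relate $\sigma$ to protocols. The last two construct the network code.

**Lemma 1.** *For every $\eta>0$, all small enough $\gamma$ and all large enough $n$, the set $T^n_\gamma$ can be partitioned into at most $2^{n(\kappa+\eta)}$ induced matchings.*

*Proof.* Take $\gamma<\min_{a\in S}p(a)$. There are only polynomially many types, so for some $m$ there is an induced matching $\mathcal M\subseteq T^m_\gamma$ of a single type with $|\mathcal M|\ge2^{m(\sigma-\gamma)}$. Put
$$\theta=\min_{a\in S}\frac{p(a)-\gamma}{p(a)+\gamma},\qquad r=\lfloor\theta n/m\rfloor .$$
A word of $\mathcal M^r$ contains each $a$ at most $n(p(a)-\gamma)$ times. Hence every type class $\mathcal T\subseteq T^n_\gamma$ contains the induced matching $\mathcal M^r\times\{w\}$ for a suitable word $w$.

A uniformly random coordinate permutation of this matching contains a given word of $\mathcal T$ with probability $|\mathcal M|^r/|\mathcal T|$. By the union bound, some $\lceil(1+\ln|\mathcal T|)|\mathcal T|/|\mathcal M|^r\rceil$ permuted copies cover $\mathcal T$.

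Sum over the types and remove overlaps. The number of parts has exponent at most $H(X)+\delta(\gamma)-\theta(\sigma-\gamma)$, where $\delta(\gamma)\to0$ and $\theta\to1$ as $\gamma\to0$. ∎

**Lemma 2.** *Let $F$ and $W$ be functions on $S^n$. Suppose that any $u^1,\dots,u^k\in S^n$ with a common value of $F$ and with hybrid in $S^n$ also have a common value of $W$. Then $H(W|F)\le n\sigma$.*

*Proof.* Apply $F$ and $W$ to $r$ independent blocks. The resulting functions $F^r,W^r$ satisfy the same hypothesis.

Fix a value of $F^r$. Among the words of $T^{rn}_\gamma$ with this value, choose one for each value of $W^r$ that occurs. The chosen words form an induced matching. Conditioning on whether the input is typical gives
$$rH(W|F)\le1+\log\alpha(rn,\gamma)+rn\log|S|\cdot\Pr\{X^{rn}\notin T^{rn}_\gamma\}.$$
Divide by $r$, let $r\to\infty$, and then let $\gamma\to0$. ∎

The next lemma is the usual rectangle property of protocols, adapted to relays.

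**Lemma 3.** *Let $P_1,\dots,P_r$ be disjoint node sets that together contain all users. Let $F$ list the messages on links that leave some $P_i$. Suppose inputs $u^1,\dots,u^r$ produce the same $F$. Let $w$ be the input in which the users of $P_i$ see their components of $u^i$. Then every node of $P_i$ has the same view on $w$ as on $u^i$.*

*Proof.* Let $P_0$ be the set of remaining nodes. They have no sources, and they hear only one another and messages in $F$. Each of them therefore has the same view on all the $u^i$.

We show by induction on the round that, on $w$, the nodes of $P_0$ have these common views and the nodes of $P_i$ have their views from $u^i$. Suppose this holds before some round. A node of $P_0$ then sends what it sends on every $u^j$. A node of $P_i$ sends what it sends on $u^i$. If that message is heard outside $P_i$, it belongs to $F$, so it is the same on every $u^j$. The claim therefore holds after the round. ∎

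Now fix $R\in\mathcal R^*$ and a positive integer $\ell$, and set
$$b_e=\lceil\ell R_e\rceil+1,\qquad D=\lceil\ell^2\kappa+\ell\rceil,\qquad m=\ell\sum_eb_e,\qquad N=km .$$
A *linear stage* lasts $\ell+|E|$ rounds. User $t$ supplies an input $z_t\in\mathbb Z^m$, and $z=(z_1,\dots,z_k)\in\mathbb Z^N$. In each round, link $e$ carries $b_e$ integers. Each is a fixed integer linear combination of the transmitter's input and the integers it received in earlier rounds of the stage. There is no modular reduction.

Write $\Lambda_vz$ for the list of node $v$'s input and received integers. Let $U_v\subseteq\mathbb Q^N$ be the row space of $\Lambda_v$, and let $U_W=\sum_{v\in W}U_v$. Since users know their own inputs, $U_V=\mathbb Q^N$.

**Lemma 4.** *The coefficients of the stage can be chosen so that:*

*(a) for every user $t$ and every nonempty set $\mathcal A$ of other users, the columns of $\Lambda_t$ belonging to $\mathcal A$ have rank at least $\ell^2H(X_{\mathcal A}|X_{\mathcal A^c})+\ell$;*

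*(b) $\dim(U_W\cap U_{V\setminus W})\ge D$ whenever both $W$ and $V\setminus W$ contain users.*

*Proof.* Let $\mathcal A$ be a set of users and $\mathcal B$ a set of links. A *path* from $\mathcal A$ to $\mathcal B$ is a sequence of distinct links. Its first link is transmitted by a user in $\mathcal A$, each later link is transmitted by a receiver of the preceding one, and its last link is in $\mathcal B$.

Let $\varphi$ be the largest number of such paths, with repetition allowed, that together use each link $e$ at most $b_e$ times. By the max-flow min-cut theorem, $\varphi=\sum_{e\in\mathcal C}b_e$ for some link set $\mathcal C$ that meets every path from $\mathcal A$ to $\mathcal B$.

In each of the first $\ell$ rounds, start a new input coordinate along each of these $\varphi$ paths, and forward it one link per round. Then $\ell\varphi$ distinct coordinates of $z_{\mathcal A}$ appear on $\mathcal B$. So the matrix from $z_{\mathcal A}$ to the integers on $\mathcal B$ has a minor of order $\ell\varphi$ that is a nonzero polynomial in the coefficients. There are finitely many pairs $(\mathcal A,\mathcal B)$. Choose integer coefficients at which none of these polynomials vanishes.

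For (a), let $\mathcal B$ be the set of links received by $t$. Let $P$ consist of $\mathcal A$ and all nodes reachable from it without using $\mathcal C$. Then $t\notin P$, and every link leaving $P$ is in $\mathcal C$. At least one link leaves $P$, by strong connectivity. Thus (1) gives
$$\varphi\ge\ell R(P)+1\ge\ell H(X_{\mathcal A}|X_{\mathcal A^c})+1 .$$

For (b), let $\mathcal A$ be the set of all users and $\mathcal B$ the set of links that leave $W$ or leave $V\setminus W$. Let $P$ consist of the users in $W$ and all nodes reachable from them without using $\mathcal C$. Define $Q$ in the same way from the users outside $W$.

Since $\mathcal C$ meets every path to $\mathcal B$, we have $P\subseteq W$ and $Q\subseteq V\setminus W$. The links leaving $P$ and those leaving $Q$ form disjoint subsets of $\mathcal C$. Thus (2) gives $\varphi\ge\ell\kappa+2$, so $\ell\varphi\ge D$. Every integer on $\mathcal B$ is known on both sides of the cut, so its linear form lies in $U_W\cap U_{V\setminus W}$. ∎

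We use Tutte's linking theorem [18] in its form for vectors.

> Let $\mathcal E$ be a finite family of vectors with disjoint subfamilies $\mathcal E',\mathcal E''$. Suppose that the spans of $\mathcal F$ and $\mathcal E\setminus\mathcal F$ meet in dimension at least $D$ whenever $\mathcal E'\subseteq\mathcal F\subseteq\mathcal E\setminus\mathcal E''$. Then there is $\mathcal D\subseteq\mathcal E\setminus(\mathcal E'\cup\mathcal E'')$ such that the images of $\operatorname{span}\mathcal E'$ and $\operatorname{span}\mathcal E''$ modulo $\operatorname{span}\mathcal D$ meet in dimension at least $D$.

**Lemma 5.** *For the stage of Lemma 4, there are an integer $N\times D$ matrix $\Phi$ and symmetric integer $N\times N$ matrices $M_v$, $v\in V$, such that:*

*(a) $z^TM_vz$ is determined by $\Lambda_vz$;*

*(b) $M=\sum_vM_v$ is positive semidefinite, and its kernel is the column space of $\Phi$;*

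*(c) $\Lambda_t\Phi$ has rank $D$ for every user $t$.*

*Proof.* For each $v$, choose a family $\mathcal E_v$ of $2\dim U_v$ vectors in $U_v$, any $\dim U_v$ of which form a basis. Let $\mathcal E$ be the disjoint union of these families. For positive weights $\omega=(\omega_a)$, the matrix
$$\Omega=\sum_{a\in\mathcal E}\omega_a\,aa^T$$
is positive definite.

Fix a user $t\ne1$. We claim that $\Lambda_t\Omega^{-1}\Lambda_1^T$ has rank at least $D$ for some choice of weights.

Suppose $\mathcal E_1\subseteq\mathcal F\subseteq\mathcal E\setminus\mathcal E_t$. Let $W$ be the set of nodes $v$ for which at least half of $\mathcal E_v$ lies in $\mathcal F$. Then $1\in W$ and $t\notin W$. The span of $\mathcal F$ contains $U_W$, and the span of its complement contains $U_{V\setminus W}$. By Lemma 4(b), Tutte's theorem applies to $\mathcal E_1,\mathcal E_t$ and supplies a family $\mathcal D$.

Give weight $1+\tau$ to the vectors of $\mathcal D$ and weight $1$ to the others. Then $\Omega=\Omega_0+\tau\Omega_1$, where $\Omega_0$ is positive definite and $\Omega_1$ is positive semidefinite with range $\operatorname{span}\mathcal D$. As $\tau\to\infty$,
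$$\Omega^{-1}\longrightarrow\Omega_0^{-1/2}\,\Pi\,\Omega_0^{-1/2},$$
where $\Pi$ is the orthogonal projection with kernel $\Omega_0^{-1/2}\operatorname{span}\mathcal D$.

The limit defines an inner product modulo $\operatorname{span}\mathcal D$. In this quotient, $U_1$ and $U_t$ share a $D$-dimensional subspace, so their pairing has rank at least $D$. The same holds for large finite $\tau$. This proves the claim.

Now put $G=\Lambda_1^T\Gamma$, where $\Gamma$ has $D$ columns. For each $t\ne1$, some minor of order $D$ of $\Lambda_t\Omega^{-1}G$ is a nonzero rational function of $(\omega,\Gamma)$. Choose rational $\omega>0$ and $\Gamma$ at which all these minors are nonzero. In particular, $G$ has rank $D$. Set
$$\Phi=\Omega^{-1}G,\qquad M=\Omega-G(G^T\Omega^{-1}G)^{-1}G^T .$$

Property (c) holds for $t\ne1$ by construction. It holds for $t=1$ because $\Gamma^T\Lambda_1\Phi=G^T\Omega^{-1}G$ is invertible. The matrix $\Omega^{-1/2}M\Omega^{-1/2}$ is the orthogonal projection whose kernel is the column space of $\Omega^{-1/2}G$. This gives (b).

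Finally, let $M_v=\sum_{a\in\mathcal E_v}\omega_aaa^T$ for $v\neq1$. Define $M_1$ by the same sum minus $G(G^T\Omega^{-1}G)^{-1}G^T$. Each $M_v$ is symmetric with rows in $U_v$, which gives (a). Multiply $\Phi$ and all the $M_v$ by a common positive integer to clear denominators. ∎

### A. Proof of Theorem 1

*Proof of Part (i).* Fix $R\in\mathcal R^*$ and $\ell$, and take the matrices of Lemmas 4 and 5. They do not depend on $n$. We code $\ell$ source blocks $x^{(1)},\dots,x^{(\ell)}$, each of length $n$. Put $K=\lceil2^{n/\ell^2}\rceil$.

**Colors and hashes.** We have $K^D\ge2^{n(\kappa+1/\ell)}$. For small $\gamma$ and large $n$, Lemma 1 therefore gives a coloring
$$c:T^n_\gamma\to\{0,\dots,K-1\}^D$$
whose color classes are induced matchings. By the standard count of conditionally typical words, we may also assume that at most $2^{n(H(X_{\mathcal A}|X_{\mathcal A^c})+1/(2\ell))}$ words of $T^n_\gamma$ have any prescribed components outside $\mathcal A$.

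For each user $t$, let $h_t$ assign independent uniform vectors in $\{0,\dots,K-1\}^m$ to its source sequences, independently across users. Write $h(u)=(h_1(u_1),\dots,h_k(u_k))$. Call $x$ *good* if $x\in T^n_\gamma$ and there are no user $t$ and word $u\in T^n_\gamma\setminus\{x\}$ with
$$u_t=x_t,\qquad\Lambda_th(u)=\Lambda_th(x).$$

Suppose $u$ differs from $x$ exactly at the users in $\mathcal A$, where $t\notin\mathcal A$. Given $h(x)$, the coordinates of $h(u)$ belonging to $\mathcal A$ are independent and uniform. Select a maximal independent set of the corresponding columns of $\Lambda_t$, and fix all other coordinates. At most one value of the selected coordinates gives equality. By Lemma 4(a), equality thus has probability at most $2^{-n(H(X_{\mathcal A}|X_{\mathcal A^c})+1/\ell)}$.

A union bound now lets us fix $h$ so that $X^n$ is good with probability tending to one.

**The protocol.** Let $g^{(j)}=h(x^{(j)})$ for $j\le\ell$, and let $g^{(\ell+1)}=0$. User $t$ knows the part $g^{(j)}_t$. It will form an estimate $u^{(j,t)}$ of block $j$, with color $c^{(j,t)}$ and hash $g^{(j,t)}$. Set $c^{(0,t)}=0$ and $g^{(\ell+1,t)}=0$.

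For $j=1,\dots,\ell+1$, the nodes do the following.

1. They run the linear stage with inputs
$$z^{(j)}_t=g^{(j)}_t+\big(\Phi c^{(j-1,t)}\big)_t .$$

2. If $j\le\ell$, user $t$ looks for a unique $u^{(j,t)}\in T^n_\gamma$ whose $t$-th component is $x^{(j)}_t$ and whose hash satisfies
$$\Lambda_tz^{(j)}=\Lambda_t\big(g^{(j,t)}+\Phi c^{(j-1,t)}\big).\tag{3}$$
If $j=\ell+1$, it only checks (3). On failure it raises an alarm and continues with a fixed default word of $T^n_\gamma$.

3. Each node $v$ computes the integer $(z^{(j)})^TM_vz^{(j)}$. User $t$ adds to its integer the quantity
$$\big(g^{(j)}_t-2z^{(j)}_t\big)^T\big(Mg^{(j,t)}\big)_t .$$
These $|V|$ integers and the alarm bits are forwarded to all nodes along fixed trees. Let $s_j$ be the sum of the integers.

If there is no alarm and every $s_j$ is zero, the users output their estimates. Otherwise all sources are forwarded uncoded to all users. A flag bit on each link keeps the messages of these last rounds prefix-free.

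If all users have $g^{(j,t)}=g^{(j)}$, then summing the integers of step 3 gives
$$s_j=(z^{(j)}-g^{(j)})^TM(z^{(j)}-g^{(j)}).\tag{4}$$

**Zero error.** Suppose all blocks lie in $S^n$ and the estimates are accepted. We use downward induction on $j$. The hypothesis is that $g^{(j,t)}=g^{(j)}$ for all $t$. It holds for $j=\ell+1$ by definition.

Assume it for some $j\ge2$. Since $s_j=0$, equation (4) and Lemma 5(b) give $z^{(j)}-g^{(j)}=\Phi\xi$ for some real vector $\xi$. Then (3) reads
$$\Lambda_t\Phi\xi=\Lambda_t\Phi c^{(j-1,t)}.$$
By Lemma 5(c), $c^{(j-1,t)}=\xi$ for every $t$.

The estimates of block $j-1$ therefore lie in one induced matching. Their hybrid is $x^{(j-1)}$, which is in $S^n$. Hence they are all equal, and so they equal $x^{(j-1)}$. This proves the hypothesis for $j-1$, and the induction shows that all outputs are correct.

**Rates.** Suppose all blocks are good. Forward induction on $j$ shows that every estimate is correct, no alarm is raised, and $z^{(j)}-g^{(j)}$ lies in the column space of $\Phi$. By (4), every $s_j$ is zero. So the uncoded transmission occurs with probability $o(1)$ and costs $o(n)$ expected bits.

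On every input, the integers of step 1 have magnitude $O(K)$, and those of step 3 have magnitude $O(K^2)$. The implied constants do not depend on $n$. Using fixed-length representations, the limiting rate on link $e$ as $n\to\infty$ is at most
$$\frac{\ell+1}{\ell}\cdot\frac{(\ell+|E|)\,b_e+2|V|}{\ell^2}.$$
This tends to $R_e$ as $\ell\to\infty$. Hence $R\in\mathcal R$.

*Proof of Parts (ii) and (iii).* Consider any zero-error exchange scheme. The sources outside $P$ and the messages leaving $P$ determine all views outside $P$. If $P$ omits a user, they determine $X^n$. This gives (1).

Let $P,Q$ be as in (2), and let $F$ list the messages leaving $P$ or $Q$. Suppose $u,u'\in S^n$ produce the same $F$. Let $w$ agree with $u$ at the users of $P$ and with $u'$ at the users of $Q$. By Lemma 3, on input $w$ a user in $P$ outputs $u$ and a user in $Q$ outputs $u'$. So if $w\in S^n$, then $u=w=u'$.

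If $k=2$, this is the hypothesis of Lemma 2 with $W=X^n$, and hence $H(X^n|F)\le n\sigma$. If $p$ has full support, then $w\in S^n$ always holds, and hence $H(X^n|F)=0$. In both cases
$$n\big(R(P)+R(Q)\big)\ge H(F)=H(X^n)-H(X^n|F)\ge n\kappa .\qquad∎$$

**Example 1.** Let $X$ be a uniform bit, and let $Y$ differ from it by an independent flip of probability $\epsilon\in(0,1)$. Computing $X\oplus Y$ is equivalent to exchange. By Corollary 1, each rate must be at least $h_b(\epsilon)$, and any two must sum to at least $1+h_b(\epsilon)$. The least total rate is $\frac32(1+h_b(\epsilon))$. It is $2+h_b(\epsilon)$ with one round [2], and $3h_b(\epsilon)$ with vanishing error.

The next example uses the following observation for two users. Call $(x,y),(x',y')\in S$ a *separated pair* if $(x,y')\notin S$ or $(x',y)\notin S$. The words of length $2s$ containing each of these two letters $s$ times form an induced matching. Indeed, any two distinct such words show the two letters in both orders, so each of their two hybrids has a coordinate outside $S$.

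**Example 2.** Let $X$ be uniform on $\mathbb Z_3$. Given $X$, let $Y=X+1$ with probability $1-\epsilon$ and $Y=X+2$ otherwise, where $0<\epsilon<1$. The support $\{x\ne y\}$ is that of Example 2 in [1]. We show that $\sigma=1$.

The upper bound is the rank argument of [19]. The matrix $(x-y)_{x,y}$ over $\mathbb F_3$ has rank two and support $S$. An induced matching selects a nonsingular diagonal submatrix of its $n$-th Kronecker power, so it has at most $2^n$ elements.

For the lower bound, any two support points with the same difference $y-x$ form a separated pair. There are six such pairs. Assign about $(1-\epsilon)n/3$ positions to each pair of difference one, and about $\epsilon n/3$ to each pair of difference two. The product of the six induced matchings described above is typical and has size $2^{n-o(n)}$.

Thus each of $R_A,R_B,R_C$ must be at least $h_b(\epsilon)$, any two must sum to at least $h_b(\epsilon)+\log\frac32$, and these conditions suffice. Zero error costs nothing exactly when $h_b(\epsilon)\ge\log\frac32$.

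### B. Proof of Theorem 2

*Converse.* Clearly $H(Z^n|F)\le nH(Z)$.

Next, apply Lemma 3 with $P_t=\{t\}$. Suppose $u^1,\dots,u^k\in S^n$ produce the same uplink messages and have hybrid $w\in S^n$. On $w$, user $t$ outputs the function values of $u^t$. These must be the function values of $w$, so they are the same for all $t$. Lemma 2 gives $H(Z^n|F)\le n\sigma$.

The remaining bound is the argument of [10]. List the uplink messages in order of transmission, then $Z^n$, and then $X_1^n,\dots,X_k^n$. Attribute each message to its sender and $X_t^n$ to user $t$. Let $n\rho_t$ be the sum, over the items attributed to $t$, of the entropy of the item given all earlier items. The chain rule gives
$$nH(X)=n\sum_t\rho_t+H(Z^n|F).$$

For a proper subset $\mathcal A$, condition every term also on $X^n_{\mathcal A^c}$. The terms attributed to $\mathcal A^c$ vanish, because the relay's broadcasts are functions of earlier uplink messages. The term for $Z^n$ also vanishes. The other terms do not increase, so $H(X_{\mathcal A}|X_{\mathcal A^c})\le\rho(\mathcal A)$. Therefore $H(Z^n|F)\le n(H(X)-R_{CO})$.

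For exchange, these bounds give $H(F)\ge n\max\{R_{CO},\kappa\}$, which bounds the total uplink rate from below.

*Achievability.* Choose rational $\rho_t$ with $\rho(\mathcal A)>H(X_{\mathcal A}|X_{\mathcal A^c})$ for all nonempty proper $\mathcal A$, and with $\rho=\sum_t\rho_t>\kappa$. We can take $\rho$ arbitrarily close to $\max\{R_{CO},\kappa\}$. Consider only $n$ for which every $n\rho_t$ is an integer.

Let the $h_t$ be independent uniformly random maps from source sequences to $\{0,1\}^{n\rho_t}$, and write $h=(h_1,\dots,h_k)$. By Lemma 1, there is a coloring $c=(c_1,\dots,c_k)$ of $T^n_\gamma$ by induced matchings, with $c_t$ taking values in $\{0,1\}^{n\rho_t}$. Set $c=0$ outside $T^n_\gamma$.

Use $J$ blocks and $J+1$ stages. In stage $j$, user $t$ sends
$$z_t^{(j)}=h_t(x_t^{(j)})\oplus c_t(u^{(j-1,t)}),$$
and the relay broadcasts all of $z^{(j)}$. User $t$ then seeks the unique $u^{(j,t)}\in T^n_\gamma$ that has its own source as $t$-th component and satisfies
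$$z^{(j)}=h(u^{(j,t)})\oplus c(u^{(j-1,t)}).$$
The color terms are omitted in stage $1$. The hash terms are omitted in stage $J+1$, where the equation is only checked. Any failure raises an alarm and leads to uncoded exchange, as before.

Suppose there is no alarm. If the estimates of block $j$ are correct, or if $j=J+1$, then the displayed equation forces all estimates of block $j-1$ to have the same color. The downward induction used for Theorem 1 shows that all estimates are correct. So the scheme exchanges the sources, and computes $f$, with zero error.

A word that differs from the true one exactly at the users in $\mathcal A$ has the same hash with probability $2^{-n\rho(\mathcal A)}$. For small $\gamma$, the union bound shows that the alarm probability, averaged over $h$, tends to zero. The total uplink rate then tends to $(1+1/J)\rho$.

To bound the equivocation, we first show that $h$ can also be chosen with
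$$H(Z^n,h(X^n))\ge n\min\{H(Z)+\rho,\ H(X)\}-o(n).\tag{5}$$
For $x\in S^n$, write $f(x)$ for its sequence of function values, and let
$$\pi(x)=\Pr\{Z^n=f(x),\ h(X^n)=h(x)\}.$$
Group words by the set $\mathcal A$ of users at which they differ from $x$. This gives
$$\mathbb E_h\pi(x)\le2^{-n\rho}\Pr\{Z^n=f(x)\}+\sum_{\mathcal A\text{ proper}}2^{-n\rho(\mathcal A)}\Pr\{X^n_{\mathcal A^c}=x_{\mathcal A^c}\},$$
where the sum includes the empty set.

For $x$ drawn from the source, the law of large numbers shows that the first term has exponent $\rho+H(Z)$. The other terms have exponents $\rho(\mathcal A)+H(X_{\mathcal A^c})\ge H(X)$. Since $H(Z^n,h(X^n))=-\mathbb E\log\pi(X^n)$, Jensen's inequality and Fatou's lemma give (5) on average over $h$.

For every $h$, the left side of (5) is at most $n\min\{H(Z)+\rho,H(X)\}$. Markov's inequality therefore yields a choice of $h$ that satisfies (5) and also has vanishing alarm probability. Fix it.

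Let $\mathbf Z$ denote all $Jn$ function values. Let $F^*$ be the list of the $J+1$ ideal messages $h(X^{(j)})\oplus c(X^{(j-1)})$, with the same omissions at the two ends. When there is no alarm, $F$ is a fixed function of $F^*$. Since $F$ has $O(n)$ bits, Fano's inequality gives $H(F|F^*)=o(n)$.

We have $H(F^*)\le(J+1)n\rho$. Apply the chain rule to the first $J$ ideal messages, conditioning the $j$-th also on all source blocks before block $j$. Since the blocks are independent,
$$H(F^*|\mathbf Z)\ge J\,H(h(X^n)|Z^n).$$
Consequently,
$$\begin{aligned}
H(\mathbf Z|F)&\ge H(\mathbf Z|F^*)-o(n)\\
&=H(\mathbf Z)+H(F^*|\mathbf Z)-H(F^*)-o(n)\\
&\ge J\,H(Z^n,h(X^n))-(J+1)n\rho-o(n).
\end{aligned}$$
By (5),
$$\Delta(f)\ge\min\{H(Z),\ H(X)-\rho\}-\rho/J .$$
Let $J\to\infty$ and $\rho\downarrow\max\{R_{CO},\kappa\}$. This proves both assertions. For two users, $R_{CO}=H(X|Y)+H(Y|X)$, which gives the stated form. ∎

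*Proof of Corollary 2.* The relay can compute $f$ in every scheme exactly when $\Delta(f)=0$. If $S$ is a product, then $\sigma=0$. If $f$ is constant on $S$, then $H(Z)=0$.

Otherwise $H(Z)>0$ and $I(X;Y)>0$, and $S$ contains a separated pair $a,b$. Take the induced matching on these two letters with $s=\lfloor n\min\{p(a),p(b)\}\rfloor$, and append a fixed word that makes its elements typical. This gives $\sigma\ge2\min\{p(a),p(b)\}>0$, so $\Delta(f)>0$. ∎

For the source of Example 2, Theorem 2 gives
$$\Delta(f)=\min\{H(Z),\ \log3-h_b(\epsilon),\ 1\}.$$
For $\epsilon=\frac12$ and the greater-than function, [1] exhibits a scheme in which the relay cannot compute $f$. The optimal equivocation in that case is $\log\frac32$.

Our last example explains why a multi-letter term appears.

**Example 3.** Let $G$ be a graph with at least one edge, and let $\mu$ be a distribution on its vertices. With probability $1-\epsilon$, let $X=Y$ have distribution $\mu$. Otherwise, let $(X,Y)$ be a uniformly random ordered pair of adjacent vertices. A set of words with $x^n=y^n$ is an induced matching exactly when it is independent in the $n$-fold AND product of $G$.

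Let $C(G,\mu)$ be the Shannon capacity of $G$ within the type $\mu$ (see [7]). Then
$$(1-\epsilon)C(G,\mu)\le\sigma\le(1-\epsilon)C(G,\mu)+h_b(\epsilon)+\epsilon\log|S| .$$
For the lower bound, append a fixed off-diagonal word to an independent set. For the upper bound, group the words of a typical induced matching by the positions and values of their off-diagonal letters.

As $\epsilon\to0$, we have $I(X;Y)\to H(\mu)\ge C(G,\mu)$. So the equivocation for exchange tends to $C(G,\mu)$. Evaluating it for all sources would therefore determine the Shannon capacity $\max_\mu C(G,\mu)$ of every graph.

## V. Conclusion

With unlimited interaction, the zero-error exchange region is the vanishing-error region intersected with one family of verification constraints. We proved this on every strongly connected network, for two users with any distribution and for any number of users with full support. The same parameter $\sigma$ gives the optimal equivocation of a single relay for every function.

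Several cases are not covered. We have not determined the rate region for general functions, or the full exchange region for three or more users when the distribution has zeros. When there are zeros, our schemes use the promise that the whole input lies in the support, so they do not meet the unrestricted input requirement of [1]. Finally, their number of rounds grows as the rates approach the boundary, and we do not know whether this is necessary.
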